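\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\R}{\mathbb R}
\newcommand{\E}[1]{\mathbb E\left[#1\right]}
\newcommand{\mB}{\mathcal B}
\newcommand{\mN}{\mathcal N}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\DeclareMathOperator{\Relu}{ReLU}
\DeclareMathOperator{\vol}{vol}

\title{A Short Proof of the Volume Formula for\\ Boundaries of Linear Regions in Deep Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A neural network with a piecewise linear activation cuts its input space into linear regions. For random weights and biases, Hanin and Rolnick gave an exact formula for the average volume of the co-dimension $k$ part of the boundary between these regions. We give a short, elementary proof of their formula, for every $k$ and every continuous piecewise linear activation, under the original assumptions. Once the activation pattern is frozen, the equations saying that $k$ neurons switch at an input are linear in the input and unit triangular in the biases. This one fact gives both general position and, by Fubini's theorem, the average volume. The local geometry of the boundary is then read off from a single orthant. We also make explicit the value of the biases at which the formula must be evaluated.
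\end{abstract}

\section{Introduction}

One way to measure the complexity of a ReLU network is by how finely it divides its input space into linear regions. Carefully chosen parameters give a number of regions exponential in the depth \citep{montufar}. Random parameters behave differently. \citet{HR} computed the average volume of the boundary between regions, in every co-dimension. They deduced that, when gradients and bias densities are bounded, the average surface area of this boundary is at most linear in the number of neurons.

Their proof has four steps. An expansion of the network over paths from input to output identifies the boundary with a union of bent hyperplanes. An induction, which restricts the network to one hyperplane after another, describes the intersections. An assertion about regular values disposes of overlaps. Finally, the co-area formula for Lipschitz maps gives the average volume.

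\medskip
\noindent\textbf{Our Contributions.} We prove their main theorem (Theorem 3 of \citealp{HR}, and its general form, Theorem 6) in two steps, each an application of linear algebra to a single activation pattern.
\begin{itemize}
\item One triangular linear identity, \eqref{E:key} below, gives general position and the average volume together. It replaces the regular values and the Lipschitz co-area formula.
\item At a point where several neurons switch, we look at the side on which all of them are on. That side is an orthant, and its faces determine the co-dimension of the point. This replaces the induction over hyperplanes and leaves only the kink of a single neuron to be examined.
\end{itemize}
The proof uses Fubini's theorem, linear changes of variables, and the fact that a non-zero polynomial is non-zero almost everywhere. It quotes no result about neural networks, and it applies to any feed-forward connectivity.

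We explain the idea in \S\ref{S:inf} and discuss earlier work in \S\ref{S:related}. The theorem is stated for ReLU in \S\ref{S:formal} and for general activations in Appendix \ref{S:general}. Appendices \ref{S:outline} and \ref{S:proof} contain the complete proof.

\section{Informal Overview of Results}\label{S:inf}

\subsection{One Neuron in 1D}
A ReLU neuron with pre-activation $z(x)$ and bias $b_z$ switches where $z(x)=b_z$. If $b_z$ has density $\rho$, then on an interval where $z$ is affine, a switch falls in $[x,x+dx]$ with probability $|z'(x)|\,\rho(z(x))\,dx$. The switch is visible in the output when, at the moment it happens, a path of active neurons leads from $z$ to the output. Summing over neurons gives the formula in dimension one.

\subsection{Several Neurons in Higher Dimensions}
In co-dimension $k$ we need $k$ neurons to switch at once, and now one pre-activation may depend on the bias of another. Suppose that $z_2=a\Relu(z_1-b_1)+\ell$, with $z_1$ and $\ell$ affine. Where the first neuron is on,
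\[
\begin{pmatrix} z_1(x)-b_1\\ z_2(x)-b_2\end{pmatrix}
=\begin{pmatrix} z_1(x)\\ a z_1(x)+\ell(x)\end{pmatrix}
-\begin{pmatrix}1&0\\ a&1\end{pmatrix}\begin{pmatrix} b_1\\ b_2\end{pmatrix}.
\]
The matrix has determinant $1$. So the set where both neurons switch is a randomly translated plane, and the dependence between the neurons adds no Jacobian factor. Moreover, the set where both neurons are on is a quadrant, and the output has a kink along both of its walls. Its corner therefore has co-dimension $2$ in the boundary, however the walls bend or disappear outside the quadrant. The general proof makes the same two observations.

\section{Related Work}\label{S:related}
Earlier work bears on this paper in three ways: (i) proofs of volume formulas, (ii) activation patterns, and (iii) the geometry of generic networks.

For (i), the only proof of the full theorem known to us is that of \citet{HR}. Its co-area argument was adapted to maxout units by \citet{TM}, to inputs on a submanifold by \citet{TK}, and to noisy biases by \citet{PM}. We keep two ideas from \citet{HR}: splitting the boundary according to which neurons switch, and excluding cancellation because a sum over paths is a non-zero polynomial in the weights. Closest to us in method are \citet{OH}, who treat co-dimension one for ReLU networks with independent Gaussian parameters. They work cell by cell, use a change of variables for one-dimensional inputs, and apply the polynomial argument to the paths leaving one neuron, as we do. Their formulas involve one switching neuron at a time. All of these results are of Kac--Rice type \citep{AW}.

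For (ii), freezing a pattern to obtain an affine network is standard; see \citet{raghu,HR2,SHR}. For (iii), generic transversality of bent hyperplanes and the resulting face structure are studied by \citet{GL} and \citet{masden}, and the part visible in the output by \citet{GM}. Our orthant is a small part of that picture, which we derive directly. What we add is the observation that this orthant and the identity \eqref{E:key} suffice for the whole theorem.

\section{Formal Statement of Results}\label{S:formal}

A network $\mN:\R^n\to\R$ consists of a finite ordered list of neurons. Each is fed by some input coordinates and some earlier neurons, and each edge has its own weight. The pre-activation $z(x)$ of a neuron $z$ is the weighted sum of the values feeding it, and its post-activation is $\phi(z(x)-b_z)$. The output is a weighted sum of post-activations plus a constant.\footnote{A non-linearity at the output is also covered. Count the output unit as a neuron and multiply it by an independent Gaussian weight, which does not change the boundary.} In this section $\phi=\Relu$, with $\phi'(0):=1$.

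Let $\mB_\mN$ be the set where $\nabla\mN$ is discontinuous. As $\nabla \mN$ takes finitely many values, this is the closed set of points near which $\mN$ is not affine. For $k=1,\dots,n$, let $\mB_{\mN,k}$ consist of those points of
\begin{equation}\label{E:rest}
\mB_\mN\setminus(\mB_{\mN,1}\cup\dots\cup\mB_{\mN,k-1})
\end{equation}
near which the set \eqref{E:rest} coincides with an affine plane of co-dimension $k$.

A neuron $z$ is \emph{open} at $x$ if $\phi'(z(x)-b_z)\neq0$, and \emph{closed} otherwise. It is \emph{good} at $x$ if some path from $z$ to the output consists of neurons open at $x$, including $z$ itself. For a set $Z$ of neurons, put $b_Z=(b_z)_{z\in Z}$. Let $J_Z(x)$ be the matrix with rows $\nabla z(x)$, $z\in Z$, computed by the chain rule with $\phi'$. For a matrix $J$, write $\norm{J}=\det(JJ^T)^{1/2}$. The assumptions on the random parameters are those of \citet{HR}.
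\begin{enumerate}
\item[\textbf{A1:}] For every $Z$, the vector $b_Z$ has a conditional Lebesgue density $\rho_Z$ given all other weights and biases.
\item[\textbf{A2:}] The vector of all weights has a Lebesgue density.
\end{enumerate}

\begin{theorem}[Hanin and Rolnick]\label{T:relu}
Let $\mN$ be a ReLU network satisfying A1 and A2. For every bounded measurable $K\subset\R^n$ and $1\le k\le n$,
\[
\E{\vol_{n-k}(\mB_{\mN,k}\cap K)}=\sum_{|Z|=k}\int_K\E{Y_Z(x)}dx,
\]
where
\[
Y_Z(x)=\norm{J_Z(x)}\;\rho_Z\big((z(x))_{z\in Z}\big)\;\mathbf 1\{\text{every }z\in Z\text{ is good at }x\}
\]
is evaluated with $b_z=z(x)$ for all $z\in Z$.
\end{theorem}

Since $z(x)$ involves only the biases of earlier neurons, the equations $b_z=z(x)$ determine $b_Z$ uniquely from $x$ and the other parameters.

\medskip
\noindent\textbf{Reading the formula.} The statement in \citet{HR} leaves two conventions implicit, and we have taken both from its proof. First, a ReLU exactly at its threshold has slope $1$, as in their \S C.1, and so is open. Second, $Y_Z$ is evaluated at $b_z=z(x)$: their \S C.3 integrates out $b_Z$ along these equations and then averages over the remaining parameters only.

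The formula would be false if $b_Z$ were instead left random inside $Y_Z$. Take $n=k=1$, $K=[0,1]$ and
\[
\mN(x)=w_3\Relu\big(w_2\Relu(w_1x-b_1)-b_2\big),
\]
with independent uniform $w_i\in[1,2]$, $b_1\in[-12,-10]\cup[0,2]$ and $b_2\in[5,6]$. Near $K$, the second neuron is closed if $b_1\ge0$, and both neurons are open if $b_1<0$. So $\mB_\mN\cap K$ is always empty. Yet with $b_1$ left random, the first neuron would contribute $\E{w_1}\cdot\frac14\cdot\mathbb P(b_1<0)=\frac3{16}$.

\medskip
The case $k=1$ gives the bound of \citet{HR} mentioned in the introduction.

\begin{corollary}\label{C:linear}
In Theorem \ref{T:relu}, suppose that $\rho_{\{z\}}\le C_{\mathrm{bias}}$ and $\E{\norm{\nabla z(x)}}\le C_{\mathrm{grad}}$ for all neurons $z$ and all $x\in K$. Then
\[
\E{\vol_{n-1}(\mB_\mN\cap K)}\le C_{\mathrm{bias}}\,C_{\mathrm{grad}}\cdot\#\{\mathrm{neurons}\}\cdot\vol_n(K).
\]
For an activation with $T$ breakpoints, the bound is multiplied by $T$.
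\end{corollary}

\section{Conclusions and Further Work}
The volume formula reduces to the average volume of a randomly translated plane, summed over activation patterns. Depth causes no difficulty, because the biases act through a matrix of determinant one. The proof also separates the assumptions: A1 gives general position and the integral, while A2 serves only to prevent cancellation between paths. We have not revisited the moment estimates at initialization that \citet{HR} insert into the formula. It would be interesting to see whether freezing the patterns at two inputs gives a usable expression for the variance of the volume.

\appendix

\section{Formal Statement for General Activations}\label{S:general}

Let $\phi:\R\to\R$ be continuous and piecewise linear, and let $\Xi$ be the set of its $T$ breakpoints. The two slopes at a breakpoint differ, so at least one is non-zero. \emph{Attach each breakpoint to an adjacent interval of non-zero slope.} This partitions $\R$ into $T+1$ intervals, called \emph{pieces}, and we let $\phi'(t)$ be the slope of the piece containing $t$. Thus a neuron at a breakpoint is open, and every piece of slope zero is an open interval. For ReLU the pieces are $(-\infty,0)$ and $[0,\infty)$. The other definitions of \S\ref{S:formal} are unchanged.

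For a set $Z$ of neurons and $\xi\in\Xi^Z$, consider the equations
\begin{equation}\label{E:switch}
z(x)-b_z=\xi_z,\qquad z\in Z.
\end{equation}
Given $x$ and all parameters other than $b_Z$, solving them in order gives a unique solution $b_Z=b^*(x)$.

\begin{theorem}[Hanin and Rolnick]\label{T:main}
Let $\mN$ have activation $\phi$ and satisfy A1 and A2. For every bounded measurable $K\subset\R^n$ and $1\le k\le n$,
\[
\E{\vol_{n-k}(\mB_{\mN,k}\cap K)}=\sum_{|Z|=k}\ \sum_{\xi\in\Xi^Z}\int_K\E{Y_{Z,\xi}(x)}dx,
\]
where
\[
Y_{Z,\xi}(x)=\norm{J_Z(x)}\;\rho_Z\big((z(x)-\xi_z)_{z\in Z}\big)\;\mathbf 1\{\text{every }z\in Z\text{ is good at }x\}
\]
is evaluated at $b_Z=b^*(x)$.
\end{theorem}

Theorem \ref{T:relu} is the case $\phi=\Relu$. We may take $K$ to be Borel, since a measurable set differs from a Borel set only inside a Borel null set, which contributes zero by the formula itself.

\section{Outline of Proof of Theorem \ref{T:main}}\label{S:outline}

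Define
\begin{align*}
G(x)&=\{z: z\text{ is good at }x\text{ and }z(x)-b_z\in\Xi\},\\
X_k&=\{x:|G(x)|\ge k\},\\
S_{Z,\xi}&=\{x:\eqref{E:switch}\text{ holds and every }z\in Z\text{ is good at }x\}.
\end{align*}
Thus $X_k$ is the union of the sets $S_{Z,\xi}$ with $|Z|=k$.

\begin{proposition}\label{P:volume}
Let $|Z|=k\ge1$ and $\xi\in\Xi^Z$.
\begin{enumerate}
\item[(a)] Almost surely, $J_Z$ has rank $k$ at every point of $S_{Z,\xi}$, and $S_{Z,\xi}$ lies in finitely many planes of co-dimension $k$. In particular, it is empty if $k>n$.
\item[(b)] If $k\le n$, then $\E{\vol_{n-k}(S_{Z,\xi}\cap K)}=\int_K\E{Y_{Z,\xi}(x)}dx$.
\end{enumerate}
\end{proposition}

\begin{proposition}\label{P:strata}
Almost surely, $\mB_\mN=X_1$ and $\mB_{\mN,k}=X_k\setminus X_{k+1}$ for $1\le k\le n$.
\end{proposition}

These imply the theorem. Almost surely, each point of $\mB_{\mN,k}=X_k\setminus X_{k+1}$ lies in exactly one $S_{Z,\xi}$ with $|Z|=k$. The other points of these sets lie in $X_{k+1}$, which has $(n-k)$-dimensional volume zero by (a). Summing (b) over $Z$ and $\xi$ gives Theorem \ref{T:main}.

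\section{Proof of Theorem \ref{T:main}}\label{S:proof}

A \emph{pattern} $\sigma$ assigns a piece $\sigma_z$ to each neuron $z$. Replace $\phi$ at each $z$ by the affine function that agrees with it on $\sigma_z$, and call the resulting pre-activations $z^\sigma$. Each $z^\sigma$ is jointly affine in $x$ and the biases of earlier neurons. We have
\begin{equation}\label{E:cell}
P_\sigma:=\{x: z(x)-b_z\in\sigma_z\text{ for all }z\}=\{x:z^\sigma(x)-b_z\in\sigma_z\text{ for all }z\},
\end{equation}
because either condition gives $z(x)=z^\sigma(x)$ for all $z$, by induction along the list of neurons. The finitely many sets $P_\sigma$ partition $\R^n$, and $\nabla z=\nabla z^\sigma$ on $P_\sigma$.

\subsection{Proof of Proposition \ref{P:volume}}

Condition on all parameters other than $b_Z$, fix a pattern $\sigma$, and write $S=S_{Z,\xi}$. Since $z^\sigma$ involves only earlier biases,
\begin{equation}\label{E:key}
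\big(z^\sigma(x)-b_z-\xi_z\big)_{z\in Z}=Jx+c-Lb_Z,
\end{equation}
where $J,c,L$ depend on neither $x$ nor $b_Z$, and $L$ is lower triangular with unit diagonal. Put $F(x)=L^{-1}(Jx+c)$. Then
\begin{equation}\label{E:fiber}
x\in S\cap P_\sigma\quad\Longrightarrow\quad F(x)=b_Z=b^*(x)\ \text{ and }\ J_Z(x)=J.
\end{equation}
If $J$ has rank less than $k$, the image of $F$ is a null set in $\R^k$, so $S\cap P_\sigma$ is almost surely empty by A1. Otherwise $S\cap P_\sigma$ lies in the plane $F^{-1}(b_Z)$, of co-dimension $k$. This proves (a).

For (b), let $A_\sigma$ be the set of $x\in K$ that lie in $S\cap P_\sigma$ when $b_Z$ is set to $b^*(x)$. This set does not depend on $b_Z$. By \eqref{E:fiber}, $F=b^*$ on $A_\sigma$, and
\[
S\cap P_\sigma\cap K=\{x\in A_\sigma:b^*(x)=b_Z\}=A_\sigma\cap F^{-1}(b_Z).
\]
The conditional mean of its volume is therefore
\[
\int_{\R^k}\rho_Z(b)\,\vol_{n-k}\big(A_\sigma\cap F^{-1}(b)\big)\,db
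=\int_{A_\sigma}\norm{J}\,\rho_Z(F(x))\,dx
=\int_{A_\sigma}Y_{Z,\xi}(x)\,dx.
\]
In the first equality, both sides vanish if $J$ has rank less than $k$. Otherwise, rotate $\R^n$ so that $J=(J_0\ \ 0)$ with $J_0$ square. The substitution $b=F(x)$ in the first $k$ coordinates has Jacobian $|\det(L^{-1}J_0)|=\norm J$, and the equality is Fubini's theorem.

The sets $A_\sigma$ partition the part of $K$ where the indicator in $Y_{Z,\xi}$ equals $1$. Sum over $\sigma$ and average over the remaining parameters. As the integrand is non-negative, this gives (b). \hfill$\square$

\subsection{Proof of Proposition \ref{P:strata}}

Assume that Proposition \ref{P:volume}(a) holds for all $Z$ and $\xi$. Fix any $x$, and let $r=|G(x)|$.

A neuron closed at $x$ stays closed near $x$, with constant post-activation. So a neuron that is not good at $x$ is not good near $x$. If such a neuron feeds a good neuron or the output, it is closed and supplies only a constant. Near $x$ we may therefore delete all these neurons, keeping the constants, without changing $\mN$, $G$ or the remaining pre-activations and their gradients. Now every neuron is good at $x$.

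\medskip
\noindent\emph{The orthant.} Let $\sigma$ be the pattern with $x\in P_\sigma$. In \eqref{E:cell}, the condition on a neuron outside $G(x)$ holds throughout a neighborhood of $x$. A neuron in $G(x)$ sits at an endpoint of its piece. So near $x$ the set $P_\sigma$ is
\[
Q=\{y:t_z(y)\ge0\text{ for all }z\in G(x)\},\qquad t_z(y)=\pm\langle\nabla z(x),y-x\rangle.
\]
The $r$ gradients here are linearly independent by Proposition \ref{P:volume}(a), so $Q$ is $[0,\infty)^r\times\R^{n-r}$ in suitable affine coordinates. On $Q$ the pattern is $\sigma$, so every neuron is still good. Off $Q$, some neuron of $G(x)$ has left its piece, and hence its breakpoint. Thus, for $y$ near $x$,
\begin{equation}\label{E:orthant}
G(y)=\{z\in G(x):t_z(y)=0\}\ \text{ if }y\in Q,\qquad G(y)\subsetneq G(x)\ \text{ if }y\notin Q.
\end{equation}

\medskip
\noindent\emph{The boundary is $X_1$.} If $r=0$, then $\mN$ is affine near $x$. If $G(x)=\{z\}$, then all other neurons act affinely near $x$, so $z$ is affine and non-constant there, and
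\[
\mN(y)=\text{affine}(y)+\beta\,\phi(z(y)-b_z).
\]
Here $\beta$ is the sum, over paths from $z$ to the output, of the product of the weights and of the slopes met after $z$. Regard the slopes as constants. Distinct paths give distinct monomials in the weights, and $z$ is good, so $\beta$ is a non-zero polynomial. Only finitely many polynomials can arise in this way, whatever $x$ and the parameters are, and by A2 almost surely none of them vanishes. Hence $x\in\mB_\mN$. If $r\ge2$, then by \eqref{E:orthant} the point $x$ is a limit of points $y$ with $|G(y)|=1$, so it lies in the closed set $\mB_\mN$. Thus $\mB_\mN=X_1$.

\medskip
\noindent\emph{The co-dimension $k$ part.} Suppose the set \eqref{E:rest} equals $X_k$, as we have just shown for $k=1$, and let $x\in X_k$. If $r=k$, then by \eqref{E:orthant} the set $X_k$ coincides near $x$ with the co-dimension $k$ plane on which all $t_z$ vanish. If $r>k$, then near $x$ it contains all $\binom rk\ge2$ faces of $Q$ of co-dimension $k$. These span different planes, so $X_k$ is not a co-dimension $k$ plane near $x$. Hence $\mB_{\mN,k}=X_k\setminus X_{k+1}$. Removing this set leaves $X_{k+1}$, and the claim follows for every $k$. \hfill$\square$

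\section{Proof of Corollary \ref{C:linear}}

By Propositions \ref{P:volume}(a) and \ref{P:strata}, almost surely $\mB_\mN\setminus\mB_{\mN,1}=X_2$ has $(n-1)$-dimensional volume zero. Since $\nabla z(x)$ does not involve $b_z$, we have $\E{Y_{\{z\},\xi}(x)}\le C_{\mathrm{bias}}C_{\mathrm{grad}}$ on $K$. Theorem \ref{T:main} with $k=1$ has $T\cdot\#\{\mathrm{neurons}\}$ such terms. \hfill$\square$

\end{document}
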